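# Association of Sample Variances without Total Positivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S_1,\dots,S_n$ be the diagonal elements of a Wishart matrix with $\nu$ degrees of freedom and positive definite covariance matrix $\Sigma$. Karlin and Rinott showed that these variables are associated if, after changes of sign, $\Sigma^{-1}$ has nonpositive off-diagonal elements. We prove that in large samples this restriction can almost always be dropped. If every off-diagonal block of $\Sigma$ has full rank, or if all elements of $\Sigma$ are positive, then $S_1,\dots,S_n$ are associated for every $\nu\ge\nu_0(\Sigma)$. The resulting inequalities are exact and hold for all monotone events, however rare. No value of $\nu_0$ is obtained. In the opposite direction, association fails for every $\nu$ when two uncorrelated variables are both correlated with a third. We also exhibit trivariate normal vectors whose squares are associated but not infinitely divisible, contrary to a published characterization.

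## 1. Introduction and Overview

A random vector $\mathbf S=(S_1,\dots,S_n)$ is *associated* (Esary, Proschan, and Walkup [4]) if

$$P\{\mathbf S\in A\cap B\}\ge P\{\mathbf S\in A\}\,P\{\mathbf S\in B\}\tag{1.1}$$

for all increasing Borel sets $A,B\subseteq R^n$. Equivalently, any two bounded increasing functions of $\mathbf S$ have nonnegative covariance, and it suffices to test smooth functions with bounded derivatives. Independent variables are associated. The property is preserved by increasing maps, by joining independent vectors, and by weak limits [4].

Throughout, $\mathbf S$ is the diagonal of a Wishart matrix $W_n(\nu,\Sigma)$. Here $\Sigma=\|\sigma_{ij}\|$ is positive definite, and $\nu$ is a positive integer or a real number exceeding $n-1$. Up to a constant factor, $\mathbf S$ is the vector of sample variances of a normal sample. For $\nu=1$ it consists of the squares of a normal vector $\mathbf X$.

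Positive dependence of these variables has long been sought for its use in simultaneous inference; see Khatri [12], Šidák [16], Jogdeo [9], and Abdel-Hameed and Sampson [1]. Karlin and Rinott [10, Example 3.2 and Remark 4.3; 11] isolated the condition

$$\begin{gathered}\text{after changing the signs of some variables,}\\ \text{all off-diagonal elements of }\Sigma^{-1}\text{ are nonpositive.}\end{gathered}\tag{1.2}$$

They proved that (1.2) holds exactly when $(|X_1|,\dots,|X_n|)$ is multivariate totally positive of order 2. It follows that $\mathbf S$ is associated for every integer $\nu$. Condition (1.2) is severe, since it constrains the signs of all the partial correlations.

Later work suggested that it could not be relaxed. Griffiths [6] and Bapat [2] showed that (1.2) is equivalent to infinite divisibility of $(X_1^2,\dots,X_n^2)$. Evans [5] studied failures of association, and conjectured that for $\nu=1$ the criterion is nonnegativity of $\Sigma$ after changes of sign. Eisenbaum [3] stated that for $\nu=1$ association is equivalent to infinite divisibility, and hence to (1.2).

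For arbitrary $\Sigma$, inequalities are available for particular test functions. Royen's theorem [15] covers pairs of lower orthants. The product inequalities of Ouimet and Greaves [13] and Wang [17] cover products of powers and related functions. These results do not give (1.1).

Our main theorem shows that (1.1) is the rule once the sample is large.

**DEFINITION 1.1.** A positive definite matrix $\Sigma$ is *regular* if at least one of the following holds:

(a) every submatrix $\Sigma_{\alpha\beta}$, with $\alpha,\beta$ nonempty disjoint index sets, has full rank;

(b) after changing the signs of some variables, all elements of $\Sigma$ are positive.

Condition (a) fails only on a proper algebraic subset. A regular matrix has no zero element, and for $n\le3$ the converse holds.

**THEOREM 1.1.** *If $\Sigma$ is regular, there exists $\nu_0(\Sigma)<\infty$ such that $S_1,\dots,S_n$ are associated for every real $\nu\ge\nu_0(\Sigma)$.*

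The normal limit of $\mathbf S$ has covariances proportional to $\sigma_{ij}^2$, so it is associated by the theorem of Pitt [14]. That observation gives (1.1) only up to an additive error. The error cannot always be removed.

**THEOREM 1.2.** *If $\sigma_{ij}=0$ and $\sigma_{ik}\sigma_{jk}\ne0$ for some $i,j,k$, then $\mathbf S$ is not associated for any $\nu$.*

Applying Theorem 1.1 to each of several independent blocks gives a complete answer in two cases.

**COROLLARY 1.1.** *Suppose that $n\le3$, or that all $\sigma_{ij}\ge0$. Then $\mathbf S$ is associated for all sufficiently large $\nu$ if and only if, after a permutation, $\Sigma$ is block diagonal with no zero inside a block.*

Condition (1.2) is not necessary even for one degree of freedom.

**THEOREM 1.3.** *There is a nonempty open set of $3\times3$ covariance matrices violating (1.2) for which $\mathbf S$ is associated for every integer $\nu\ge1$.*

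Theorem 1.3 contradicts the necessity assertion of [3]. Its proof is elementary and independent of the other results.

Three questions remain open. The proof of Theorem 1.1 uses compactness and gives no estimate of $\nu_0$. It does not cover the nonregular matrices without zero elements, which exist for $n\ge4$. And we do not characterize association for a fixed $\nu$.

The paper is arranged as follows. Section 2 sorts monotone events by the exponential rate of their probabilities. Section 3 treats events of rate zero through a stable form of Pitt's theorem. Sections 4 and 5 treat rare events. These may be far rarer than any exponential in $\nu$, so a large deviation principle does not suffice, and we compare probabilities directly by translating sets of matrices. Theorems 1.2 and 1.3 are proved in Section 6, and Section 7 lists statistical consequences.

## 2. Monotone Events and Their Exponential Rates

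In Sections 2–5, $\Sigma$ is regular and is scaled to have unit diagonal. Choose a basis $v_1,\dots,v_n$ of $R^n$ with $v_i'v_j=\sigma_{ij}$. For symmetric matrices, write $\langle X,Y\rangle=\operatorname{tr}XY$, let $\|X\|$ be the operator norm, and let $\preceq$ be the positive semidefinite order. Inequalities between vectors are coordinatewise. Put

$$a_i=v_iv_i',\qquad s_i(X)=\langle a_i,X\rangle,\qquad \mathscr C=\Big\{\sum m_ia_i:m_i\ge0\Big\}.$$

Then $\mathbf s(I)=\mathbf 1$ and

$$\langle a_i,a_j\rangle=\sigma_{ij}^2>0.\tag{2.1}$$

Let $N=(\nu-n-1)/2>0$. Let $W$ be a positive definite random matrix with Lebesgue density proportional to $e^{-NH(W)}$, where

$$H(W)=\operatorname{tr}W-\log\det W-n.$$

Since $2NW\sim W_n(\nu,I)$, the vector $2N\mathbf s(W)$ has the law of $\mathbf S$. An event is called *increasing* if it has the form $\{\mathbf s(W)\in A\}$ with $A$ an increasing set, and similarly for *decreasing*. We use the same letter for the set of vectors and the corresponding set of matrices.

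The function $H$ is convex and nonnegative. It vanishes only at $I$ and has compact level sets. We put $H=\infty$ at singular matrices. Clearly

$$H(W+\Delta)\le H(W)+\operatorname{tr}\Delta\qquad(\Delta\succeq0).\tag{2.2}$$

Translations preserve Lebesgue measure. Hence, if a nonrandom $\Delta$ satisfies $W+\Delta\in\mathscr E'$ and $H(W+\Delta)\le H(W)+\gamma$ for all $W\in\mathscr E$, then

$$P(\mathscr E')\ge e^{-N\gamma}P(\mathscr E).\tag{2.3}$$

For fixed $t$ and a fixed nonempty open set $O$, Laplace's method gives

$$P\{H(W)\ge t\}\le e^{-Nt+o(N)},\qquad P(O)\ge e^{-N\inf_OH+o(N)}.\tag{2.4}$$

Theorem 1.1 will be proved by contradiction along a sequence $N\to\infty$. *Events are therefore allowed to depend on $N$, and we pass to subsequences freely.* In particular, we may assume that an event $\mathscr E$ of positive probability has a *rate*

$$r(\mathscr E)=\lim\,-N^{-1}\log P(\mathscr E)\in[0,\infty].$$

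An event and its complement cannot both have positive rate.

**LEMMA 2.1.** *Let $A$ be increasing.*

(a) *If a fixed positive definite $W_0$ lies in $A$ for all large $N$, then $r(A)\le H(W_0)$. If also $s_i(W_0)<1$ for all $i$, then $r(A^c)>0$.*

(b) *If $r(A)=0$ and $\eta>0$, then $(1+\eta)I\in A$ for all large $N$.*

*The same statements hold for decreasing events, with $s_i(W_0)>1$ in* (a) *and $(1-\eta)I$, $0<\eta<1$, in* (b).

*Proof.* In (a), $A$ contains the open set $\{W\succ W_0\}$. Under the additional hypothesis it contains a fixed neighborhood of $I$. In (b), if $(1+\eta)I\notin A$, then $A$ misses the neighborhood $\{W\prec(1+\eta)I\}$ of $I$. Now apply (2.4). The decreasing case is identical. ∎

## 3. A Stable Form of Pitt's Theorem and Events of Rate Zero

The next result says that Pitt's theorem, with strictly positive covariances, survives small perturbations of the Hessian of the log density. The semigroup argument follows Harris [7] and Herbst and Pitt [8]. We slow the diffusion in one direction, so that a cone of gradients remains invariant under the perturbation.

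**PROPOSITION 3.1.** *Let $a_1,\dots,a_n$ be unit vectors in a Euclidean space with all $\langle a_i,a_j\rangle>0$. There is $\varepsilon_0>0$ with the following property. Suppose $\xi$ has density proportional to $e^{-NG}$, where $N>0$, $G$ is smooth, and $\|\nabla^2G-\mathrm{Id}\|\le\varepsilon_0$ everywhere. Then the variables $\langle a_i,\xi\rangle$ are associated.*

*Proof.* Let $\mathscr K$ be the closed convex cone generated by the balls of radius $\delta$ about the $a_i$. For small $\delta$ there is $\theta\in(0,1)$ such that

$$\langle x,y\rangle\ge\theta|x||y|\qquad(x,y\in\mathscr K).$$

Indeed, this holds for the generators and extends by the triangle inequality. Define the positive definite operator $\Gamma x=x-\theta\langle a_1,x\rangle a_1$. Then

$$\langle x,\Gamma y\rangle\ge0\qquad(x,y\in\mathscr K).\tag{3.1}$$

Take $\varepsilon_0=\delta\theta^2$. At any point let $L=\mathrm{Id}-(\nabla^2G)\Gamma$. For $x\in\mathscr K$,

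$$Lx=\theta\langle a_1,x\rangle a_1+e,\qquad |e|\le\varepsilon_0|x|\le\delta\theta\langle a_1,x\rangle.$$

Thus $L\mathscr K\subseteq\mathscr K$.

Consider the diffusion

$$d\xi_t=-\Gamma\nabla G(\xi_t)\,dt+(2\Gamma/N)^{1/2}dB_t.$$

Its drift is Lipschitz, and it is reversible and ergodic for the law of $\xi$. Let $\Pi_t$ be its semigroup and $Y_t$ the transpose of the derivative of $\xi_t$ with respect to its starting point. Then $\dot Y_t=Y_t(L(\xi_t)-\mathrm{Id})$. Iteration expresses $e^tY_t$ as the identity plus a convergent sum of integrals of products of the operators $L(\xi_u)$. Hence $Y_t\mathscr K\subseteq\mathscr K$.

Let $f,g$ be bounded smooth increasing functions of the $\langle a_i,\cdot\rangle$, with bounded derivatives. Their gradients lie in $\mathscr K$, and so does $\nabla\Pi_tg=E[Y_t\nabla g(\xi_t)]$. By (3.1),

$$\operatorname{Cov}(f(\xi),g(\xi))=\frac1N\int_0^\infty E\langle\nabla f(\xi),\Gamma\nabla\Pi_tg(\xi)\rangle\,dt\ge0.\qquad∎$$

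**PROPOSITION 3.2.** *Let $A,B$ be increasing, and suppose $A,A^c,B,B^c$ all have rate zero. Then $P(A\cap B)>P(A)P(B)$ for large $N$.*

*Proof.* Fix a small $\varepsilon\le\varepsilon_0/2$. The Hessian of $H$ at $I$ is the identity. Cutting off the third-order Taylor remainder outside a small ball produces a smooth $G$, defined on all symmetric matrices, with

$$G=H\text{ near }I,\qquad\|\nabla^2G-\mathrm{Id}\|\le\varepsilon\text{ everywhere}.$$

Let $\xi$ have density proportional to $e^{-NG}$. The laws of $\xi$ and $W$ agree conditionally on a neighborhood of $I$, and both give its complement exponentially small mass. Their total variation distance is therefore at most $e^{-cN}$ for some $c>0$ and all large $N$. We show that the covariance of $A$ and $B$ under $\xi$ is exponentially larger than this error.

Let $\zeta$ be an independent standard normal variable and put $T=s_1(\xi)-1+(\varepsilon N)^{-1/2}\zeta$. Given $T=t$, the density of $\xi$ is proportional to $e^{-NG_t}$, where

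$$G_t=G+\tfrac12\varepsilon(s_1-1-t)^2.$$

By (2.1) and Proposition 3.1, $\mathbf s(\xi)$ is conditionally associated. The function $\alpha(t)=P\{\xi\in A\mid T=t\}$ is increasing, since

$$\alpha'(t)=N\varepsilon\operatorname{Cov}(1_A(\xi),s_1(\xi)\mid T=t)\ge0.$$

The same holds for $\beta(t)=P\{\xi\in B\mid T=t\}$. Conditional association also gives

$$\operatorname{Cov}(1_A(\xi),1_B(\xi))\ge\operatorname{Cov}(\alpha(T),\beta(T)).\tag{3.2}$$

The minimizer $W_t$ of $G_t$ satisfies $\nabla G_0(W_t)=\varepsilon ta_1$, while $\nabla G_0(I)=0$. Thus $W_t-I=\varepsilon t\Lambda^{-1}a_1$, where $\Lambda$ is an average of Hessians of $G_0$ and $\|\Lambda-\mathrm{Id}\|\le2\varepsilon$. If $\varepsilon$ was chosen small enough, (2.1) shows that every $s_i(W_t)-1$ has the strict sign of $t$.

Fix $\tau>0$. Given $T=\pm\tau$, $\xi$ converges in probability to $W_{\pm\tau}$. By Lemma 2.1(b), $\alpha(\tau),\beta(\tau)\to1$ and $\alpha(-\tau),\beta(-\tau)\to0$. With $T^*$ an independent copy of $T$, the right side of (3.2) equals

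$$\tfrac12E[(\alpha(T)-\alpha(T^*))(\beta(T)-\beta(T^*))]\ge(1-o(1))P\{T\ge\tau\}P\{T\le-\tau\}.$$

Since $s_1(\xi)\to1$ in probability, each of the last two probabilities is at least $(1-o(1))P\{\zeta\ge2\tau(\varepsilon N)^{1/2}\}$. The covariance is therefore at least $e^{-4\varepsilon\tau^2N+o(N)}$. Choose $\tau$ with $4\varepsilon\tau^2<c$. ∎

## 4. Rare Increasing Events

A very rare event can force eigenvalues of $W$ toward zero or infinity. We keep track of this with the bounded matrices

$$U=(I-W^{-1})_+,\qquad V=(I-W)_+,$$

where $X_+$ is the positive part of $X$. Inspection of eigenvalues gives $0\preceq U,V\preceq I$, $UV=0$, and

$$W=(I-U)^{-1}-V,\qquad W^{-1}=(I-V)^{-1}-U,\tag{4.1}$$

$$H(W)=H(W+V)+H(I-V).\tag{4.2}$$

Along a subsequence, the conditional law of $(U,V)$ given an event $\mathscr E$ converges weakly. A point $(U_0,V_0)$ in the support of the limit is called a *focus* of $\mathscr E$. Every neighborhood of a focus has conditional probability bounded away from zero for large $N$, and $U_0V_0=0$.

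For $0\preceq U\preceq I$ define

$$h(U)=\max\{\log\det(I+(I-U)\Delta)-\operatorname{tr}\Delta:\ \mathbf s(\Delta)\ge0,\ \|\Delta\|\le\tfrac12\},$$

the maximum being over symmetric $\Delta$. This function is continuous and nonnegative. The linear term of the expression in braces is $-\langle U,\Delta\rangle$. Farkas' lemma therefore gives

$$h(U)=0\ \Longrightarrow\ U\in\mathscr C.\tag{4.3}$$

**LEMMA 4.1.** *Let $A$ be increasing and let $\varepsilon\ge0$ be fixed. Suppose $W+\varepsilon I\in A$ for all $W\in\mathscr E$. Then every focus $(U_0,V_0)$ of $\mathscr E$ satisfies*

$$\limsup\frac1N\log\frac{P(\mathscr E)}{P(A)}\le n\varepsilon-h(U_0)-H(I-V_0).$$

*Proof.* Let $\Delta_0$ attain $h(U_0)$. Take $W\in\mathscr E$ with $(U,V)$ near the focus, and put $\Delta_1=V_0-V+\Delta_0$. Then $\|\Delta_1\|<1$, so

$$W+V_0+\Delta_0=(I-U)^{-1}+\Delta_1$$

is positive definite. By (4.2),

$$H(W)-H(W+V_0+\Delta_0)=H(I-V)+\log\det(I+(I-U)\Delta_1)-\operatorname{tr}\Delta_1.$$

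As $(U,V)\to(U_0,V_0)$, the right side tends to $H(I-V_0)+h(U_0)$, which may be infinite. Since $\mathbf s(V_0+\Delta_0)\ge0$, translation by $V_0+\Delta_0+\varepsilon I$ carries these matrices $W$ into $A$. Apply (2.2) and (2.3), and then shrink the neighborhood. ∎

Take $\mathscr E=A$ and $\varepsilon=0$. By (4.3),

$$\text{every focus of an increasing event has the form }(U_0,0),\quad U_0\in\mathscr C.\tag{4.4}$$

Moreover, $U_0\ne0$ if $r(A)>0$. Otherwise $A$ would eventually contain $(1+\eta)I$ for each $\eta>0$, contradicting Lemma 2.1(a).

The following lemma is the only place where regularity is used beyond (2.1).

**LEMMA 4.2.** *For any nonzero $Z_1,Z_2\succeq0$ there is $Z\succeq0$ with*

$$\mathbf s(Z)\ge\mathbf s(Z_1)\vee\mathbf s(Z_2),\qquad\operatorname{tr}Z<\operatorname{tr}Z_1+\operatorname{tr}Z_2.$$

*Proof.* Otherwise $Z_1+Z_2$ minimizes the trace under the stated constraints, which are strictly feasible. Convex duality provides $m_i\ge0$ with $M=\sum m_ia_i\preceq I$ and

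$$\sum m_i\max(s_i(Z_1),s_i(Z_2))=\operatorname{tr}Z_1+\operatorname{tr}Z_2.$$

Divide the indices with $m_i>0$ into the set $\alpha$ where $s_i(Z_1)\ge s_i(Z_2)$ and the remaining set $\beta$. Write $M=M_\alpha+M_\beta$ accordingly. The last equality reads

$$\langle I-M_\alpha,Z_1\rangle+\langle I-M_\beta,Z_2\rangle=0.$$

Both terms are nonnegative. Hence $M_\alpha$ and $M_\beta$ both have largest eigenvalue $1$, and $\alpha,\beta$ are nonempty.

Let $x\ne0$ satisfy $x=M_\alpha x=\sum_{i\in\alpha}y_iv_i$, where $y_i=m_iv_i'x$. Since $M\preceq I$, we have $x'M_\beta x=0$. Thus $v_j'x=0$ for $j\in\beta$, that is, $\Sigma_{\beta\alpha}y=0$ with $y\ne0$. By symmetry, $\Sigma_{\alpha\beta}$ also has a nonzero null vector. This contradicts Definition 1.1(a).

Under Definition 1.1(b) we may assume that all $\sigma_{ij}>0$, since changes of sign leave the $a_i$ unaltered. The vector $y$ is an eigenvector of the positive matrix $\|m_i\sigma_{ik}\|_{i,k\in\alpha}$ for the eigenvalue $1$. This matrix has the same nonzero eigenvalues as $M_\alpha$, so its spectral radius is $1$. By Perron's theorem all $y_i$ have the same sign, which contradicts $\Sigma_{\beta\alpha}y=0$. ∎

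**PROPOSITION 4.1.** *If $A,B$ are increasing events with positive, possibly infinite, rates, then $P(A\cap B)>P(A)P(B)$ along a subsequence.*

*Proof. Case 1: one of the rates, say $r(B)$, is finite.* Let $(U_0,0)$ and $(U_1,0)$ be foci of $A$ and $B$. Both $U_0$ and $U_1$ are nonzero members of $\mathscr C$, so (2.1) gives

$$\langle U_0,U_1\rangle>0.\tag{4.5}$$

By (2.4) and the finiteness of $r(B)$, the matrix $W_1=(I-U_1)^{-1}$ exists and $H(W_1)\le r(B)$. Also, $W_1+\eta I\in B$ for each $\eta>0$ and all large $N$.

Put $Q=W_1^{1/2}$ and $f(x)=(1-1/x)_+$, with $f(0)=0$. For $X\succeq0$ define the continuous matrix function

$$\Delta(X)=Qf(QXQ)Q\succeq0.$$

Let $\Delta=\Delta(W^{-1})$, and let $w_k$ be the eigenvalues of $Q^{-1}WQ^{-1}$. Then $Q^{-1}(W+\Delta)Q^{-1}$ has eigenvalues $w_k\vee1$, and $Q^{-1}(W_1-\Delta)Q^{-1}$ has eigenvalues $w_k\wedge1$. Consequently

$$W+\Delta\succeq W_1,\qquad H(W+\Delta)+H(W_1-\Delta)=H(W)+H(W_1).\tag{4.6}$$

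Let $\Delta_0=\Delta(I-U_0)$ and $c=H(W_1-\Delta_0)$. We claim that $c>0$. If not, $\Delta_0=W_1-I$, which means $f(Q(I-U_0)Q)=U_1$. Suppose $U_1x=\lambda x$ with $\lambda>0$. Then

$$Qx=(1-\lambda)^{-1/2}x,\qquad Q(I-U_0)Qx=(1-\lambda)^{-1}x,$$

and therefore $U_0x=0$. Hence $U_0U_1=0$, contradicting (4.5).

Take $W\in A$ with $(U,V)$ so near $(U_0,0)$ that

$$\|\Delta(W^{-1})-\Delta_0\|\le\eta,\qquad H(W_1-\Delta(W^{-1}))\ge c-\eta.$$

This is possible by (4.1). The translate $W+\Delta_0+2\eta I$ dominates both $W$ and $W_1+\eta I$, so it lies in $A\cap B$. By (2.2) and (4.6), the translation increases $H$ by at most $r(B)-c+(3n+1)\eta$. For small $\eta$, (2.3) gives

$$P(A\cap B)\ge\text{const}\cdot e^{-N(r(B)-c/2)}P(A),$$

which exceeds $P(A)P(B)$ for large $N$.

*Case 2: both rates are infinite.* By Lemma 2.1(a), the infima of $\operatorname{tr}W$ over $A$ and over $B$ tend to infinity. We may suppose that the smaller one, $R=R_N$, belongs to $B$. The variable $N\operatorname{tr}W$ has a gamma distribution with shape $n\nu/2$. For fixed $\eta\in(0,1)$ and large $N$, the exponential Markov inequality gives

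$$P(B)\le\eta^{-n\nu/2}e^{-(1-\eta)NR}\le e^{-(1-2\eta)NR}.\tag{4.7}$$

Choose $W_N\in B$ with $W_N/R\to Z_2$ and $\operatorname{tr}Z_2=1$. Let $Z_1$ lie in the support of a weak limit of the law of $W/\operatorname{tr}W$ given $A$. Lemma 4.2, applied to $Z_1/2$ and $Z_2$, provides $Z$ with $\operatorname{tr}Z=\frac32-c$ for some $c>0$. Put

$$\Delta=R(Z-\tfrac12Z_1+2\eta I),\qquad\text{so that}\quad\mathbf s(\Delta)\ge0.$$

Suppose $W\in A$ and $\|W/\operatorname{tr}W-Z_1\|<\eta$. Since $\operatorname{tr}W\ge R$, we have $W\succeq R(Z_1-\eta I)$. Hence

$$W+\Delta\succeq\tfrac12W+R(Z+\eta I).$$

For large $N$ it follows that $W+\Delta\in A\cap B$ and

$$H(W+\Delta)-H(W)\le R(1-c+2n\eta)+n\log2.$$

These matrices $W$ carry a fraction of $P(A)$ bounded away from zero. Choose $\eta$ with $(2n+2)\eta<c$, and compare (2.3) with (4.7). ∎

## 5. Rare Decreasing Events and the Proof of Theorem 1.1

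Near the coordinate hyperplanes the law of $\mathbf s=\mathbf s(W)$ is almost a product measure. We use this to reduce decreasing events to lower orthants.

Write $v_i'Wv_j=(s_is_j)^{1/2}\rho_{ij}$ and $\Sigma^{-1}=\|k_{ij}\|$. Integrating over the correlation matrix $\rho$ shows that $\mathbf s$ has density proportional to

$$\Big(\prod_is_i^{\nu/2-1}\Big)\exp\Big(-N\sum_ik_{ii}s_i\Big)F(\mathbf s),\tag{5.1}$$

where

$$F(\mathbf s)=\int\exp\Big(-N\sum_{i\ne j}k_{ij}(s_is_j)^{1/2}\rho_{ij}\Big)(\det\rho)^N\,d\rho.$$

As a function of $s_i^{1/2}$, this integral is convex. It is also even, by a change of sign in the $i$th row and column of $\rho$. Thus $F$ is increasing in each $s_i$.

Fix $\varepsilon\in(0,\frac12)$ and put $t_k=\varepsilon(1+\varepsilon)^k$. Let $l$ be the first index with $t_l\ge2$. A *cell* is a product of intervals chosen from

$$(0,t_0],\ (t_0,t_1],\ \dots,\ (t_{l-1},t_l],\ (t_l,\infty).$$

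Its *corner* $\mathbf d\in[\varepsilon,3]^n$ is the vector of left endpoints, with $0$ replaced by $\varepsilon$. The number of cells does not depend on $N$.

Let $u_1,\dots,u_n$ be independent, each with density proportional to $u^{\nu/2-1}$ on $(0,1)$. Given a vector $\mathbf x$, replace each coordinate $x_i\le\varepsilon$ by $\varepsilon u_i$. For a decreasing set $D$, let $g_D(\mathbf x)$ be the probability that the resulting vector lies in $D$. The function $g_D$ is decreasing, and $g_D(\mathbf x)=g_D(\mathbf x\vee\varepsilon\mathbf 1)$.

**LEMMA 5.1.** *There is a constant $C=C(\Sigma)$ such that the following hold with $\theta=C\varepsilon^{1/2}$. Let $A$ be increasing, let $D,D_1$ be decreasing, let $\Omega$ be a cell with corner $\mathbf d$, and let $\mathbf e$ be any corner. Then*

$$P(A\cap D\cap\Omega)\le e^{\theta N}g_D(\mathbf d)\,P\{W+\varepsilon I\in A,\ \mathbf s\in\Omega\},\tag{5.2}$$

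$$P(D)\ge e^{-\theta N}g_D(\mathbf d)\,P\{\mathbf s\le\mathbf d\},\tag{5.3}$$

$$g_{D\cap D_1}(\mathbf d\wedge\mathbf e)\ge g_D(\mathbf d)\,g_{D_1}(\mathbf e).\tag{5.4}$$

*Proof.* Condition on $\mathbf s\vee\varepsilon\mathbf 1$. The coordinates not exceeding $\varepsilon$ then have the law of the $\varepsilon u_i$, reweighted by the last two factors of (5.1). The exponential factor varies by a ratio of at most $e^{O(\varepsilon)N}$. The factor $F$ is increasing, and the $u_i$ are associated. So the conditional probability of $D$ is at most $e^{\theta N}g_D(\mathbf s)$. Inequality (5.2) follows, because $g_D(\mathbf s)\le g_D(\mathbf d)$ on $\Omega$ and

$$\{\mathbf s\in A\}\subseteq\{\mathbf s\vee\varepsilon\mathbf 1\in A\}\subseteq\{W+\varepsilon I\in A\}.$$

On $\{\mathbf s\le\mathbf d\}$ all coordinates are at most $3$. There $\log F$ varies by $O(\varepsilon^{1/2})N$ as the small coordinates vary. The conditional probability of $D$ is then at least $e^{-\theta N}g_D(\mathbf s)\ge e^{-\theta N}g_D(\mathbf d)$, which proves (5.3).

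Finally, association of the $u_i$ gives $g_{D\cap D_1}\ge g_Dg_{D_1}$. Monotonicity yields (5.4). ∎

For a positive vector $\mathbf d$ put $J(\mathbf d)=\min\{H(X):\mathbf s(X)\le\mathbf d\}$. With $M=\sum m_ia_i$, convex duality gives

$$J(\mathbf d)=\max_{\mathbf m\ge0}\,[\psi(\mathbf m)-\mathbf m\cdot\mathbf d],\qquad\psi(\mathbf m)=\log\det(I+M).\tag{5.5}$$

If $\mathbf m$ attains this maximum and $\mathbf s(X)\le\mathbf d$, then

$$H(X)\ge H(X)+\langle M,X\rangle-\mathbf m\cdot\mathbf d=J(\mathbf d)+H\big((I+M)^{1/2}X(I+M)^{1/2}\big).\tag{5.6}$$

Suppose $\mathbf s$ lies in a cell $\Omega$ with corner $\mathbf d$. Since $I-V\preceq W$ and $I-V\preceq I$, we have $\mathbf s(I-V)\le(1+\varepsilon)\mathbf d$. Division by $1+\varepsilon$ increases $H$ by at most $n\varepsilon$, so

$$J((1+\varepsilon)\mathbf d)\ge J(\mathbf d)-n\varepsilon.\tag{5.7}$$

Using (2.4) and (4.2), we obtain

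$$P(\Omega)\le e^{-N(J(\mathbf d)-n\varepsilon)+o(N)},\qquad P\{\mathbf s\le\mathbf d\}\ge e^{-NJ(\mathbf d)+o(N)}.\tag{5.8}$$

**PROPOSITION 5.1.** *If $D,D_1$ are decreasing events with positive, possibly infinite, rates, then $P(D\cap D_1)>P(D)P(D_1)$ along a subsequence.*

*Proof.* Put $\delta=\min(r(D),r(D_1),1)$. We first show that there is $c=c(\delta,\Sigma)>0$ such that

$$J(\mathbf d\wedge\mathbf e)\le J(\mathbf d)+J(\mathbf e)-c\qquad\text{whenever }J(\mathbf d),J(\mathbf e)\ge\delta.\tag{5.9}$$

Let $\mathbf m$ attain (5.5) for $\mathbf d\wedge\mathbf e$. Write $\mathbf m=\mathbf p+\mathbf q$, where $\mathbf p$ is supported on $\{i:d_i\le e_i\}$ and $\mathbf q$ on the complement. Then

$$J(\mathbf d\wedge\mathbf e)=[\psi(\mathbf p)-\mathbf p\cdot\mathbf d]+[\psi(\mathbf q)-\mathbf q\cdot\mathbf e]+\sum_k\log(1-\varrho_k^2).$$

Here the $\varrho_k$ are the canonical correlations between the two groups of indices for the covariance matrix $I+\|(m_im_j)^{1/2}\sigma_{ij}\|$. The two brackets are at most $J(\mathbf d)$ and $J(\mathbf e)$.

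Let $\eta=\delta/(2n)$. If all $p_i\le\eta$, the first bracket is at most $\sum p_i\le J(\mathbf d)-\delta/2$. The case where all $q_j\le\eta$ is symmetric. Otherwise some $p_i$ and some $q_j$ exceed $\eta$, and the largest canonical correlation is at least $|\sigma_{ij}|\eta/(1+\eta)$. This proves (5.9).

Now fix a small $\varepsilon$. Choose cells carrying the largest shares of $P(D)$ and $P(D_1)$. Along a subsequence they do not depend on $N$. Let $\mathbf d,\mathbf e$ be their corners.

By (5.2), $g_D(\mathbf d)>0$. If no coordinate of $\mathbf d$ equals $\varepsilon$, then $\mathbf d\in D$, so $J(\mathbf d)\ge r(D)$. If some coordinate equals $\varepsilon$, then $J(\mathbf d)\ge\varepsilon-1-\log\varepsilon\ge1$. Thus $J(\mathbf d)\ge\delta$, and likewise $J(\mathbf e)\ge\delta$.

Apply (5.2), with $A$ the whole space, to $D$ and $D_1$. Apply (5.3) to $D\cap D_1$ at the corner $\mathbf d\wedge\mathbf e$. By (5.4), (5.8), and (5.9),

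$$\frac{P(D\cap D_1)}{P(D)P(D_1)}\ge\exp\{N(c-3\theta-2n\varepsilon)+o(N)\}.$$

Since $c$ does not depend on $\varepsilon$, we may choose $\varepsilon$ with $3\theta+2n\varepsilon<c$. ∎

**PROPOSITION 5.2.** *Let $A$ be increasing and $D$ decreasing, with $r(A^c)=r(D^c)=0$. If $P(A\cap D)>P(A)P(D)$ along the sequence, then $r(A)=r(D)=0$.*

*Proof.* For fixed $\varepsilon$, choose a cell $\Omega$ carrying the largest share of $P(A\cap D)$. Let $\mathbf d$ be its corner, so that $g_D(\mathbf d)>0$. Let $(U_\varepsilon,V_\varepsilon)$ be a focus of

$$\mathscr E_\varepsilon=\{W+\varepsilon I\in A,\ \mathbf s\in\Omega\}.$$

By a diagonal argument, one subsequence of $N$ serves for a sequence of values $\varepsilon\to0$, with each chosen cell eventually independent of $N$.

The hypothesis, together with (5.2), (5.3), and (5.8), gives

$$P(\mathscr E_\varepsilon)/P(A)\ge e^{-N(J(\mathbf d)+2\theta)+o(N)}.$$

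By Lemma 4.1,

$$h(U_\varepsilon)+H(I-V_\varepsilon)\le J(\mathbf d)+2\theta+n\varepsilon.$$

On the other hand, $\mathbf s(I-V_\varepsilon)\le(1+\varepsilon)\mathbf d$. By (5.6) and (5.7), there is $M_\varepsilon\in\mathscr C$ with

$$h(U_\varepsilon)+H\big((I+M_\varepsilon)^{1/2}(I-V_\varepsilon)(I+M_\varepsilon)^{1/2}\big)\le2\theta+2n\varepsilon.$$

Both terms on the left tend to zero with $\varepsilon$. Take a subsequence of $\varepsilon$ along which $(U_\varepsilon,V_\varepsilon)\to(U_0,V_0)$. Then

$$U_0\in\mathscr C,\qquad V_0=\lim\,[I-(I+M_\varepsilon)^{-1}],\qquad U_0V_0=0.$$

For small $\varepsilon$ in this subsequence and all large $N$, the event $\mathscr E_\varepsilon$ contains matrices $W$ whose pair $(U,V)$ is as close to $(U_0,V_0)$ as we wish. We use such matrices to show that $U_0=V_0=0$.

Suppose $V_0\ne0$. Then $M_\varepsilon\succeq ma_j$ along a further subsequence, for some $j$ and some $m>0$. Hence $V_0\succeq\frac m{1+m}a_j$, and (2.1) gives $s_i(V_0)>0$ for every $i$. Since $U_0\in\mathscr C$ and $\langle U_0,V_0\rangle=0$, it follows that $U_0=0$. Our matrices $W$ are then close to $I-V_0$. Thus $I-V_0+\eta I\in A$ for each $\eta>0$ and all large $N$. Lemma 2.1(a) gives $r(A^c)>0$, a contradiction. So $V_0=0$.

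By (4.1), $W\succeq I+U-V$. Also $\mathbf d\ge(\mathbf s\wedge2\mathbf 1)/(1+\varepsilon)$ on $\Omega$. Given $\eta\in(0,\frac12)$, we therefore have

$$\mathbf d\ge(1-\eta)\mathbf 1+\mathbf s(U_0)$$

for small $\varepsilon$. No coordinate of $\mathbf d$ equals $\varepsilon$, so $g_D(\mathbf d)>0$ means $\mathbf d\in D$. Consequently $(1-\eta)I+U_0\in D$ for all large $N$. If $U_0\ne0$, then all $s_i(U_0)>0$ by (2.1), and Lemma 2.1(a) gives $r(D^c)>0$. Hence $U_0=0$.

For each small $\eta>0$ we now have $(1+\eta)I\in A$ and $(1-\eta)I\in D$ for all large $N$. Both rates are zero by Lemma 2.1(a). ∎

*Proof of Theorem 1.1.* Suppose the theorem is false. Along a sequence $N\to\infty$ there are increasing events with

$$P(A\cap B)<P(A)P(B).\tag{5.10}$$

Each of $A,A^c,B,B^c$ has positive probability, and we may assume that each has a rate. Inequality (5.10) also holds for the pair $A^c,B^c$. The reverse strict inequality holds for the pairs $A,B^c$ and $B,A^c$.

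By Proposition 4.1, one of $r(A),r(B)$ is zero. By Proposition 5.1, one of $r(A^c),r(B^c)$ is zero. It follows that

$$r(A^c)=r(B)=0\qquad\text{or}\qquad r(B^c)=r(A)=0.$$

Indeed, positivity of either $r(A^c)$ or $r(B)$ forces the second alternative. Apply Proposition 5.2 to $(A,B^c)$ in the first case and to $(B,A^c)$ in the second. All four rates are then zero, and Proposition 3.2 contradicts (5.10). ∎

## 6. Examples and Counterexamples for a Fixed Sample Size

*Proof of Theorem 1.2.* Let $(i,j,k)=(1,2,3)$. Then $S_1$ and $S_2$ are independent. For $\lambda,L>0$ put $\varphi=\min(e^{\lambda S_1/2},L)$. The function $\varphi\cdot(1-e^{-S_3/2})$ is increasing. If $\mathbf S$ were associated, this function would have nonnegative covariance with $S_2$. By independence, that says

$$E[\varphi\,e^{-S_3/2}(S_2-\nu\sigma_{22})]\le0.\tag{6.1}$$

Weighting the Wishart law by $e^{-S_3/2}$ gives $W_n(\nu,\tilde\Sigma)$, where

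$$\tilde\sigma_{ab}=\sigma_{ab}-\frac{\sigma_{a3}\sigma_{b3}}{1+\sigma_{33}}.$$

In particular, $\tilde\sigma_{12}\ne0$. For $\lambda<1/\tilde\sigma_{11}$, further weighting by $e^{\lambda S_1/2}$ again gives a Wishart law. Letting $L\to\infty$ in (6.1) and computing the mean of $S_2$ under that law, we find

$$\tilde\sigma_{22}+\frac{\lambda\tilde\sigma_{12}^2}{1-\lambda\tilde\sigma_{11}}\le\sigma_{22}.$$

This is false as $\lambda\uparrow1/\tilde\sigma_{11}$. ∎

*Remark 6.1.* Association is preserved by weak limits. For each fixed $\nu$ it therefore fails in a neighborhood of every matrix covered by Theorem 1.2. When $n\ge3$, some of these neighborhoods contain matrices with all elements positive. Hence $\nu_0$ cannot be chosen independently of $\Sigma$, and the condition proposed by Evans is not sufficient.

**EXAMPLE 6.1** (*proof of Theorem 1.3*). Let $(X_1,X_2)$ have density proportional to

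$$\exp(-\tfrac12k_1x_1^2-\tfrac12k_2x_2^2+\kappa x_1x_2),$$

where $k_1,k_2>0$, $k_1k_2>\kappa^2$, and $\frac12\le\kappa<1$. Let $X_3=X_1+X_2+\zeta$, with $\zeta$ an independent standard normal variable. The off-diagonal elements of $\Sigma^{-1}$ are $1-\kappa$, $-1$, and $-1$. Their product is positive and is unaffected by changes of sign, so (1.2) fails. One member of the family is

$$\Sigma=\frac13\begin{pmatrix}4&2&6\\2&4&6\\6&6&15\end{pmatrix},\qquad\Sigma^{-1}=\begin{pmatrix}2&\frac12&-1\\\frac12&2&-1\\-1&-1&1\end{pmatrix}.$$

The kernel $\cosh(\kappa uv)$ is totally positive of order 2 for $u,v>0$. Hence $|X_1|,|X_2|$ are associated [10, Theorem 4.2]. We show that $|X_3|$ is stochastically increasing in this pair.

Fix $z>0$ and put $\Phi(m)=P\{|m+\zeta|\le z\}$. Given $|X_1|=u$ and $|X_2|=v$, the signs of $X_1$ and $X_2$ agree with probability $p=(1+e^{-2\kappa uv})^{-1}$. Thus

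$$\Psi(u,v)=P\{|X_3|\le z\mid u,v\}=p\,\Phi(v+u)+(1-p)\Phi(v-u).$$

The function $\omega=-\Phi'$ is odd, and $\omega(m)$ is a positive constant times $e^{-m^2/2}\sinh zm$. Differentiation gives

$$-\frac1{1-p}\frac{\partial\Psi}{\partial u}=e^{2\kappa uv}\omega(v+u)+2\kappa vp\int_{v-u}^{v+u}\omega(t)\,dt-\omega(v-u).\tag{6.2}$$

If $u\ge v$, all three contributions are nonnegative. Suppose $m=v-u>0$. The right side of (6.2) increases with $\kappa$, so it is enough to take $\kappa=\frac12$. Since $(\sinh zt)/t$ is increasing,

$$\omega(t)\ge\frac{\omega(m)}m\,t\,e^{-(t^2-m^2)/2}\qquad(t\ge m).$$

The right side of (6.2) is therefore at least $\omega(m)/m$ times

$$(v+u)e^{-uv}+v\,\frac{1-e^{-2uv}}{1+e^{-uv}}-(v-u)=u(1+e^{-uv})\ge0.$$

So $\Psi$ decreases in $u$, and by symmetry in $v$.

Using its conditional quantile function, we may represent $|X_3|$ as an increasing function of $|X_1|$, $|X_2|$, and an independent uniform variable. It follows that $X_1^2,X_2^2,X_3^2$ are associated. Sums of independent copies give association of $\mathbf S$ for every integer $\nu$. Taking $\frac12<\kappa<1$ and rescaling the three variables produces an open set of covariance matrices. ∎

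## 7. Probability Inequalities

We close with three consequences of Theorem 1.1. In each, $\Sigma$ is regular and $\nu\ge\nu_0(\Sigma)$.

**EXAMPLE 7.1** (*monotone functions of the sample variances*). Let $\varphi_1,\dots,\varphi_k$ be nonnegative and all increasing, or all decreasing. Induction on $k$ gives

$$E\prod_{j=1}^k\varphi_j(\mathbf S)\ge\prod_{j=1}^kE\varphi_j(\mathbf S).$$

The functions may involve overlapping sets of variables. For instance, they may depend on pooled variances or on ordered variances.

**EXAMPLE 7.2** (*variance ratios*). Let $\mathbf S^*$ be the diagonal of an independent $W_n(\nu^*,\Sigma^*)$ matrix, with $\Sigma^*$ regular and $\nu^*\ge\nu_0(\Sigma^*)$. The reciprocals $1/S_i^*$ are associated. Hence the $F$ statistics $(S_i/\nu)/(S_i^*/\nu^*)$ are associated. No relation between $\Sigma$ and $\Sigma^*$ is required.

**EXAMPLE 7.3** (*combining Studentized confidence statements*). Let $\mathbf X$ be a centered normal vector independent of $\mathbf S$, with arbitrary covariance matrix. For an index set $\alpha$ and constants $c_i>0$, put

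$$C_\alpha=\{|X_i|\le c_iS_i^{1/2}\text{ for all }i\in\alpha\}.$$

Then, for any index sets $\alpha,\beta$,

$$P(C_\alpha\cap C_\beta)\ge P(C_\alpha)P(C_\beta).\tag{7.1}$$

To see this, recall Royen's theorem [15] that symmetric convex sets are positively correlated under every centered normal law. It gives $P(C_\alpha\cap C_\beta\mid\mathbf S)\ge P(C_\alpha\mid\mathbf S)P(C_\beta\mid\mathbf S)$. Both factors increase with $\mathbf S$, so Theorem 1.1 yields (7.1).

## References

[1] ABDEL-HAMEED, M., AND SAMPSON, A. R. (1978). Positive dependence of the bivariate and trivariate absolute normal, $t$, $\chi^2$ and $F$ distributions. *Ann. Statist.* **6** 1360–1368.

[2] BAPAT, R. B. (1989). Infinite divisibility of multivariate gamma distributions and $M$-matrices. *Sankhyā Ser. A* **51** 73–78.

[3] EISENBAUM, N. (2014). Characterization of positively correlated squared Gaussian processes. *Ann. Probab.* **42** 559–575.

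[4] ESARY, J. D., PROSCHAN, F., AND WALKUP, D. W. (1967). Association of random variables, with applications. *Ann. Math. Statist.* **38** 1466–1474.

[5] EVANS, S. N. (1991). Association and infinite divisibility for the Wishart distribution and its diagonal marginals. *J. Multivariate Anal.* **36** 199–203.

[6] GRIFFITHS, R. C. (1984). Characterization of infinitely divisible multivariate gamma distributions. *J. Multivariate Anal.* **15** 13–20.

[7] HARRIS, T. E. (1977). A correlation inequality for Markov processes in partially ordered state spaces. *Ann. Probab.* **5** 451–454.

[8] HERBST, I., AND PITT, L. (1991). Diffusion equation techniques in stochastic monotonicity and positive correlations. *Probab. Theory Related Fields* **87** 275–312.

[9] JOGDEO, K. (1977). Association and probability inequalities. *Ann. Statist.* **5** 495–504.

[10] KARLIN, S., AND RINOTT, Y. (1980). Classes of orderings of measures and related correlation inequalities. I. Multivariate totally positive distributions. *J. Multivariate Anal.* **10** 467–498.

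[11] KARLIN, S., AND RINOTT, Y. (1981). Total positivity properties of absolute value multinormal variables with applications to confidence interval estimates and related probabilistic inequalities. *Ann. Statist.* **9** 1035–1049.

[12] KHATRI, C. G. (1967). On certain inequalities for normal distributions and their applications to simultaneous confidence bounds. *Ann. Math. Statist.* **38** 1853–1867.

[13] OUIMET, F., AND GREAVES, D. (2026). A proof of the strong Gaussian product inequality conjecture. arXiv:2609.20234.

[14] PITT, L. D. (1982). Positively correlated normal variables are associated. *Ann. Probab.* **10** 496–499.

[15] ROYEN, T. (2014). A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East J. Theor. Stat.* **48** 139–145.

[16] ŠIDÁK, Z. (1971). On probabilities of rectangles in multivariate Student distributions: Their dependence on correlations. *Ann. Math. Statist.* **42** 169–175.

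[17] WANG, H. (2026). A subharmonicity principle with applications to product inequalities. arXiv:2611.40994.
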